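# Exact Minimax Estimation of a Lipschitz Diffusion Coefficient of a One-Dimensional Branching Diffusion with Immigration

Claude

*Autonomous unpublished manuscript*

## Abstract

Particles move on the real line as independent diffusions

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,$$

branch and immigrate. Their positions, but not their identities, are recorded at the times $0,\Delta,\dots,n\Delta=T$. We assume that $\sigma$ is bounded, bounded away from zero and Lipschitz with a known constant, and that $b$ is bounded and Lipschitz. Rates and offspring numbers are bounded, and the population size has bounded moments. Ergodicity is not required.

For $\Delta\to0$ and $1\le T\le\Delta^{-\alpha}$ with $\alpha<2$, we determine the minimax error for $\sigma$ in supremum norm, in probability and with its exact constant, on an interval where the occupation density is bounded below. The error has order $(\log n/n)^{1/3}$. Its constant solves an extremal problem and passes from one explicit value to another when $T$ is of order $\Delta^{-1/2}\log n$. For a fixed initial law, knowledge of the identities, the genealogy and all other parameters does not improve the constant. With arbitrary laws for the scattering of offspring, the result fails for $\alpha>2$.

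## Introduction

This paper deals with a finite population of particles on the real line. Each of them follows the equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$$

with its own Brownian motion. A particle at $x$ dies at rate $\kappa(x)$ and is replaced by a random number of children, which may be scattered in space. Immigrants arrive at a constant rate $c$ and are placed according to a law $\nu$. The process $(\eta_t)_{t\ge0}$ of configurations is a *branching diffusion with immigration* (BDI). We observe $\eta_0,\eta_\Delta,\dots,\eta_{n\Delta}$ as point measures, without knowing which points belong to the same particle. Our aim is to estimate $\sigma$ on $[0,1]$.

Brandt [3] treated this problem by combining a partial reconstruction of the trajectories with the estimator of Florens-Zmirou [9]. Berg [2] considered a stationary BDI with Lipschitz $\sigma$ and absolutely continuous offspring and immigration laws, observed until a regression scheme is filled. He obtained the pointwise error $O_P(\Delta^{1/3})$ and a central limit theorem with norming $\Delta^{-1/3+\varepsilon}$, see [2, Theorems 4.11 and 4.13]. Hammer, Höpfner and Berg [14] extended the reconstruction to $\mathbb R^d$ and to general offspring laws. In dimension one they bounded the pointwise quadratic risk of a kernel estimator. All these estimators smooth reconstructed squared increments.

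For a single diffusion observed at high frequency, minimax rates are due to Hoffmann [15], [16]. Gobet, Hoffmann and Reiß [12] found the rates for fixed $\Delta$. Chorowski [6] gave one estimator that is rate optimal in both regimes, and raised the question of joint asymptotics in $\Delta$ and $T$. Exact constants in supremum norm go back to Korostelev [18] for regression and to Donoho [7], who connected them with optimal recovery. Gaïffas [11] obtained a spatially varying form for random designs, and we use his type of loss. A sharp constant for testing whether a volatility is constant is given in [4]. We are not aware of an exact minimax result for the diffusion coefficient of a BDI in the literature.

The first chapter fixes the model. We keep Berg's one-dimensional Lipschitz class, with Lipschitz constant $L$. We drop ergodicity and all density assumptions, and ask only for moment bounds on the population size.

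The second chapter gives a first-order expansion of the transition density for Lipschitz $\sigma$. It yields an explicit score, and with it the Fisher information for perturbations of $\sigma$ on every spatial scale, including scales comparable to one step $\sqrt\Delta$. We also show that the observed points are locally almost uniformly spread.

The third chapter introduces a local matching rule. Under this rule, lost identities, branching and immigration disturb the normalised score only by $\Delta+n^{-1/2}$, up to an arbitrarily small power of $n$.

The fourth chapter contains the main results. Let $\mu_T$ be the occupation density of the population per unit of time, and define $\rho_\Delta(x)$ by

$$\rho_\Delta(x)^3\;\Gamma\!\left(\frac{\rho_\Delta(x)}{L\sigma(x)\sqrt\Delta}\right)=\frac{L\sigma^2(x)\log n}{6n\,\mu_T(x)},$$

where $\Gamma$ is the universal function (4.1). Let $1\le T\le\Delta^{-\alpha}$ with $\alpha<2$. On the event that $\mu_T$ is bounded below on $[0,1]$, our estimator satisfies

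$$\sup_{x\in[0,1]}\frac{|\hat\sigma_\Delta(x)-\sigma(x)|}{\rho_\Delta(x)}\le1+o_P(1),$$

see Theorem 4.5. The constant $1$ cannot be lowered, even with labelled data and with all other parameters, including the initial law, fixed and known, see Theorem 4.8. In particular,

$$\rho_\Delta(x)\sim\begin{cases}\left(\dfrac{L\sigma^2(x)\log n}{2n\mu_T(x)}\right)^{1/3}&\text{if }T\sqrt\Delta/\log n\to0,\\[3mm] \left(\dfrac{L\sigma^2(x)\log n}{4n\mu_T(x)}\right)^{1/3}&\text{if }T\sqrt\Delta/\log n\to\infty,\end{cases}$$

and the theorems cover the whole transition between these cases. In the second case the estimator also uses the fine distribution of the positions. That positions carry information on $\sigma$ is known from the methods based on the invariant density in [1] and [12]; see also [5] for a discontinuous coefficient.

Theorem 4.6 gives the pointwise rate $(\Delta/T)^{1/3}$ for the same horizons. In the ergodic case with $T\to\infty$, it gives a central limit theorem without the loss $\Delta^\varepsilon$, at every point where $\sigma$ is differentiable. Theorem 4.10 shows that the exponent $2$ cannot be increased in our model.

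# Chapter 1. The Model

## 1.1 Assumptions and Observations

We fix positive constants $L,\ \underline\sigma<\overline\sigma,\ \overline b,\ \overline\kappa,\ \overline c,\ \alpha,\ (C_p)_{p\ge1}$ and an integer $k_0\ge1$. The number of particles in $\eta_t$ is $\ell(\eta_t)$.

**Assumption 1.1 (Motion).** *The coefficient $\sigma$ belongs to the class $\Sigma$ of $L$-Lipschitz functions $\mathbb R\to[\underline\sigma,\overline\sigma]$. The drift is $\overline b$-Lipschitz and $|b|\le\overline b$.* ◊

**Assumption 1.2 (Branching and Immigration).** *The rate $\kappa$ is measurable with $0\le\kappa\le\overline\kappa$. A dying particle has at most $k_0$ children. Their number and positions are drawn from an arbitrary kernel, given the position of death. We have $0<c\le\overline c$, and $\nu$ is arbitrary.* ◊

**Assumption 1.3 (Horizon and Population Size).** *The horizon $T=n\Delta$ satisfies $1\le T\le\Delta^{-\alpha}$, and $\sup_{t\le T}\mathbf E\,\ell(\eta_t)^p\le C_p$ for every $p$.* ◊

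These assumptions hold throughout. We write $\mathcal M$ for the set of all models, including their initial laws, which satisfy them.

The *unlabelled data* are the point measures $\eta_0,\dots,\eta_{n\Delta}$. The *labelled data* consist of the genealogy up to time $T$, all birth and death times, and the position of every particle at its birth, at its death and at the sampling times.

**Remark 1.4**

1. The moment condition holds for bounded $T$ if $\ell(\eta_0)$ has all moments. It holds for all $T$ if, in addition, $\kappa(x)(\text{mean offspring number at }x-1)\le-c_0<0$. Indeed, the generator then maps $\ell^p$ to at most $-c_0p\ell^p+C(1+\ell^{p-1})$. In both cases the bounds do not depend on $\sigma$. The condition also holds in the stationary setting of [2], by Assumption 1.19 there.

2. We may and do assume $\kappa\equiv\overline\kappa$. For this, add fictitious deaths at rate $\overline\kappa-\kappa(x)$, each with one child at the place of its parent. The law of $\eta$ is unchanged, and revealing these events only enlarges the labelled data. Lifetimes are now independent of the motion. When convenient, we extend the path of a particle beyond its death as a diffusion. ◊

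## 1.2 Notation

Limits refer to $\Delta\to0$ with $n=n(\Delta)$. We put

$$h_0:=n^{-1/3},\qquad H:=\max(h_0,\sqrt\Delta),\qquad r:=\sqrt\Delta\log n,\qquad e_n:=\Delta+n^{-1/2}.$$

Distinguishing the two cases for $H$, we find

$$H\le\Delta^{1/3},\qquad H^2+H^{3/2}T^{-1/2}\le2e_n,\qquad e_n/H\le\sqrt\Delta+n^{-1/6}.\tag{1.1}$$

The condition $\alpha<2$, when imposed, is used through

$$e_n/h_0\le\Delta^{(2-\alpha)/3}+n^{-1/6}.\tag{1.2}$$

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\gamma B$ w.o.p. for every $\gamma>0$. These statements are uniform over $\mathcal M$ and over deterministic parameters such as $x$. Polynomially many of them can therefore be used at once.

For a deterministic function, $F=O_x(A)$ means

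$$|F(y)|\le C_{\gamma,k}\,n^\gamma A\,\big(1+|y-x|/H\big)^{-k}\quad\text{for all }\gamma,k>0.$$

For a function of $(y,z)$ we require this uniformly in $|z-y|\le r$. All our amplitudes $A$ are polynomially bounded, so such functions are negligible outside $|y-x|\le Hn^\gamma$.

We write $f_\tau(v):=\tau^{-1}f(v/\tau)$ and $\hat f(u):=\int e^{-iuv}f(v)\,dv$, and $\varphi$ is the standard normal density.

Freedman's inequality [10] states that a martingale starting at zero, with increments bounded by $B$, terminal value $M$ and predictable variation $\langle M\rangle$, satisfies

$$\mathbf P\big(|M|\ge u,\ \langle M\rangle\le v\big)\le2\exp\Big(-\frac{u^2}{2v+2Bu}\Big).\tag{1.3}$$

Hence $\langle M\rangle\prec v$ implies $M\prec\sqrt v+B$. Also, a sum of adapted variables with values in $[0,B]$ is $O_\prec(A+B)$ if its compensator is $O_\prec(A)$. In sums over particles, we reveal the conditionally independent particles of one time step one after another.

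# Chapter 2. Properties of the Particle System

## 2.1 Transition Densities of One-Dimensional Diffusions

Let $p_t(y,z)$ be the transition density of one particle without killing, and let $P_t$ be its semigroup. Put

$$\mathsf d(y,z):=\Big|\int_y^z\frac{dv}{\sigma(v)}\Big|,\qquad g:=\frac b{\sigma^2}-\frac{\sigma'}{2\sigma}.$$

For $v\in\mathbb R^k$ set $v_0:=y$, $v_{k+1}:=z$ and $\mathsf d_v:=\sum_{j=0}^k\mathsf d(v_j,v_{j+1})$. We abbreviate $\mathsf d:=\mathsf d(y,z)$. In one dimension the classical perturbation series has the following explicit form.

**Lemma 2.1.** *We have $p_t(y,z)=\sigma(z)^{-1}\sum_{k\ge0}A_k$, where $A_0=\varphi_{\sqrt t}(\mathsf d)$ and*

$$A_k=\int_{\mathbb R^k}\varphi_{\sqrt t}(\mathsf d_v)\prod_{j=1}^kg(v_j)\operatorname{sgn}(v_{j+1}-v_j)\,dv.$$

*If $R$ is a random variable with $P(R>u)=e^{-u^2/2}$, $u\ge0$, then*

$$\int_{\mathbb R^k}\varphi_{\sqrt t}(\mathsf d_v)\,dv\le A_0\,\frac{E\big(2\overline\sigma(\mathsf d+\sqrt tR)\big)^k}{k!}.\tag{2.1}$$

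*In particular, for $t\le1$,*

$$p_t(y,z)\le Ct^{-1/2}e^{-(z-y)^2/(Ct)}.\tag{2.2}$$

**Proof.** Since $\mathsf d_v\ge\mathsf d$, we have $\mathsf d_v^2\ge\mathsf d^2+(\mathsf d_v-\mathsf d)^2$. Thus $\varphi_{\sqrt t}(\mathsf d_v)\le A_0P(\mathsf d_v\le\mathsf d+\sqrt tR)$. The set $\{v:\mathsf d_v\le u\}$ has volume at most $(2\overline\sigma u)^k/k!$. This proves (2.1).

Let $\Phi(x):=\int_0^x1/\sigma$. The process $\Phi(X)$ has unit diffusion coefficient and bounded drift $\tilde b=(\sigma g)\circ\Phi^{-1}$. Let $R^0$ be the Brownian resolvent with parameter $a^2/2$, whose kernel is $e^{-a|z-y|}/a$. For bounded continuous $f$ and large $a$, the series $\sum_kR^0(\tilde b\,\partial R^0)^kf$ converges in $W^{2,\infty}$ and solves the resolvent equation of $\Phi(X)$. By Itô's formula it equals the resolvent applied to $f$.

The kernel of $\partial R^0$ is $\operatorname{sgn}(z-y)e^{-a|z-y|}$. For $u\ge0$, the function $e^{-au}/a$ is the Laplace transform of $t\mapsto\varphi_{\sqrt t}(u)$. By (2.1) we may invert term by term. Changing variables back gives the series, and summing (2.1) gives (2.2). □

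**Definition 2.2 (Score).** *For $\tau>0$ and $D:=|y-v|+|v-z|$, let*

$$q_\tau(y,z;v):=\frac{D\,\varphi_\tau(D)}{2\tau^2\varphi_\tau(z-y)},\qquad \Lambda_\tau f(y,z):=\int f(v)\,q_\tau(y,z;v)\,dv-f(z).$$ ◊

The kernel $q_\tau$ is symmetric in $(y,z)$. Direct integration gives

$$\int q_\tau\,dv=\frac12+\frac{(z-y)^2}{2\tau^2},\qquad\int\varphi_\tau(z-y)\,q_\tau\,dz=\varphi_\tau(v-y).\tag{2.3}$$

It follows that

$$\int\varphi_\tau(z-y)\Lambda_\tau f\,dz=0,\qquad\iint(z-y)\varphi_\tau(z-y)\Lambda_\tau f\,dy\,dz=0,\tag{2.4}$$

the second identity for integrable $f$.

Put $\chi(v):=\operatorname{sgn}(z-v)\varphi_\tau(D)/\varphi_\tau(z-y)$. Then $\int\chi=z-y$. The function $\chi$ jumps by $-2$ at $z$, is constant between $y$ and $z$, and has derivative $4q_\tau$ elsewhere. For Lipschitz $f$, integration by parts therefore gives

$$2\Lambda_\tau f(y,z)=-f(z)+\frac{z-y}{\tau^2}\int_y^zf-\frac12\int f'\chi.\tag{2.5}$$

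**Proposition 2.3.** *Let $0<t\le\Delta$, $|z-y|\le\sqrt t\log n$, $s\in[\underline\sigma,\overline\sigma]$ and $\tau=s\sqrt t$. Let $V$ be the interval with centre $y$ and radius $\sqrt t\log^2n$.*

1. *Suppose $|\sigma(y)-s|+|b(y)-b_0|+\sqrt t\le\zeta\le\Delta^{1/6}$, and put $\vartheta:=2(\sigma-s)/s$. Then*
$$\frac{p_t(y,z)}{\varphi_\tau(z-y)}=1+\Lambda_\tau\vartheta(y,z)+\frac{b_0(z-y)}{s^2}+O_\prec(\zeta^2),$$
*and both first-order terms are $O_\prec(\zeta)$.*

2. *Let $\sigma+\varrho\in\Sigma$, where $\varrho$ is supported in an interval of length $w\le\Delta^{1/6}$. If $|\sigma-s|\le Cw$ on $V$, then*
$$\frac{p_t^{\sigma+\varrho}(y,z)}{p^\sigma_t(y,z)}-1=\Lambda_\tau(2\varrho/s)(y,z)+O_\prec(w^2+w\sqrt t).$$
*If $\varrho$ vanishes on $V$, the left side is negligible for every $\sigma$.*

**Proof.** By (2.1), $\sum_{k\ge j}|A_k|\prec t^{j/2}A_0$ for $j=1,2$. Polygons $(v_0,\dots,v_{k+1})$ which leave $V$ force $R\ge\log^2n/C$ in the proof of (2.1), so they contribute a negligible multiple of $A_0$. Likewise, $q_\tau$ and $\chi$ have negligible mass outside $V$.

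1\. Put $\beta:=\log(\sigma/s)$. On $V$ we have $\beta\prec\zeta$ and $g=b_0/s^2-\beta'/2+O_\prec(\zeta)$. Moreover $\mathsf d=s^{-1}|\int_y^ze^{-\beta}|$, and $\mathsf d_v=s^{-1}D(1+O_\prec(\zeta))$ for $v\in V$. Hence

$$\frac{A_0}{\sigma(z)\varphi_\tau(z-y)}=1-\beta(z)+\frac{z-y}{\tau^2}\int_y^z\beta+O_\prec(\zeta^2),$$

$$\frac{A_1}{A_0}=\int\Big(\frac{b_0}{s^2}-\frac{\beta'}2\Big)\chi+O_\prec(\zeta^2).$$

The claim follows from (2.5), since $2\beta=\vartheta+O_\prec(\zeta^2)$ on $V$.

2\. We differentiate the series along $\sigma_u:=\sigma+u\varrho$, $0\le u\le1$. Now put $\beta:=\varrho/\sigma_u$, so that $\|\beta\|_\infty+\|\beta'\|_1\le Cw$. We have

$$\partial_ug=-\beta'/2-2b\varrho/\sigma_u^3,\qquad|\partial_u\mathsf d_v|\le Cw\,\mathsf d_v.$$

If the derivative falls on $\varphi_{\sqrt t}(\mathsf d_v)$, it produces a factor of at most $Cw\,\mathsf d_v^2/t$. In (2.1) this becomes a factor $Cw(\mathsf d+\sqrt tR)^2/t$ under the expectation. If it falls on $g(v_j)$ and $k\ge2$, we delete the vertex $v_j$, which does not increase $\mathsf d_v$, and use $\|\partial_ug\|_1\le Cw$. For $k=1$ we use $|b\varrho|\le Cw$. This gives

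$$\partial_u\sum_{k\ge1}A_k=-\frac12\int\beta'(v)\operatorname{sgn}(z-v)\varphi_{\sqrt t}(\mathsf d_v)\,dv+O_\prec(w\sqrt t)A_0.$$

Also,

$$\partial_u\log\frac{A_0}{\sigma_u(z)}=-\beta(z)+\frac{\mathsf d}t\int_{y\wedge z}^{y\vee z}\frac\beta{\sigma_u}.$$

Replacing $\sigma_u$ by $s$ in the distances and in the last integral costs $O_\prec(w^2)$. By (2.5),

$$\partial_u\log p_t^{\sigma_u}(y,z)=2\Lambda_\tau\beta(y,z)+O_\prec(w^2+w\sqrt t).$$

On $V$ we have $\beta=\varrho/s+O(w^2)$. Integrating in $u$ and exponentiating proves the expansion. If $\varrho$ vanishes on $V$, only polygons which leave $V$ contribute to the derivative, and this proves the last claim. □

**Lemma 2.4 (Fisher Information).** *For a standard normal variable $Z$, let*

$$I(u):=E\big|\Lambda_1(e^{iu\,\cdot})(0,Z)\big|^2.$$

*This function is even, continuous and positive, with $I(0)=\frac12$ and $I(\infty)=1$. We have $I=1+\hat\jmath$ and $1/I=1+\hat\psi$, where $\jmath$ and $\psi$ are even, bounded and decay faster than every power. For $f_1\in L^1\cap L^\infty$ and $f_2\in L^\infty$,*

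$$\iint\varphi_\tau(z-y)\,\Lambda_\tau f_1\,\Lambda_\tau f_2\,dy\,dz=\int(f_1+\jmath_\tau*f_1)\,f_2.\tag{2.6}$$

**Proof.** By scaling we may take $\tau=1$. Multiplying out and using (2.3), we obtain (2.6) with

$$\jmath(v)=-2\varphi(v)+\iint\varphi(z-y)\,q_1(y,z;0)\,q_1(y,z;v)\,dy\,dz.$$

Let $D_*$ be the larger of the two values of $D$ in this integral. The integrand is at most $D_*^2\varphi(D_*)$, and $D_*\ge\max(|y|+|z|,|v|)$. So $\jmath$ has a Gaussian bound.

For fixed $a$, the Fourier transform of $y\mapsto\Lambda_1f(y,y+a)$ is $\hat f(u)\,\Lambda_1(e^{iu\cdot})(0,a)$. Plancherel's theorem and (2.6) give $I=1+\hat\jmath$. In particular $I(\infty)=1$. By (2.3), $I(0)=E(Z^2-1)^2/4=\frac12$.

The kernel $q_1(0,Z;\cdot)$ is symmetric about $Z/2$. Thus $e^{-iuZ/2}\Lambda_1(e^{iu\cdot})(0,Z)$ has imaginary part $-\sin(uZ/2)$, and $I(u)>0$ for $u\ne0$.

Finally, $1/I-1=-\hat\jmath+\hat\jmath^{\,2}/I$. All derivatives of $\hat\jmath$ lie in $L^2\cap L^\infty$, so all derivatives of $\hat\jmath^{\,2}/I$ are integrable. This yields $\psi$. □

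## 2.2 Occupation Properties of Branching Diffusions

We cut $[0,T]$ at the integers. A *piece* is the part of the path of one particle within one of the resulting intervals. We define the occupation density $\mu_T$ and the event $\Omega_\delta$ by

$$\frac1T\int_0^T\eta_t(A)\,dt=\int_A\mu_T(x)\,dx,\qquad\Omega_\delta:=\Big\{\min_{[0,1]}\mu_T\ge\delta\Big\}.$$

**Lemma 2.5**

1. *The number of pieces in each interval has bounded moments of all orders. Hence it is $O_\prec(1)$, and the total number of particles is $O_\prec(T)$. W.o.p., no extended path oscillates by more than $r$ in a sampling interval in which its particle is alive at some time.*
2. *The norm of $\mu_T$ in $C^{1/4}[-1,2]$ has bounded moments of all orders.*
3. *For fixed $c$ and $\nu$ there is $\delta>0$ such that $\mathbf P(\Omega_\delta)$ is bounded away from zero, and tends to one if $T\to\infty$. This is uniform in the other parameters.*

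**Proof.** 1\. We dominate the number of pieces by a pure birth process with immigration, run for one unit of time, and use Assumption 1.3. A single oscillation exceeds $r$ with probability at most $C\exp(-\log^2n/C)$.

2\. On a compact set, the $C^{1/4}$-norm of Brownian local time, maximised over $t\le1$, has all moments, uniformly in the starting point. This follows from Tanaka's formula and Kolmogorov's criterion, see [19, Chapter VI, §1]. The map $\Phi$ and Girsanov's theorem transfer the bound to each piece.

Let $\Xi_1,\dots,\Xi_Q$ be the norms belonging to the pieces in one interval, in order of their starting times. Then

$$\Big\|\sum_{j\le Q}\Xi_j\Big\|_{L^p}\le\sum_j\mathbf P(Q\ge j)^{1/(2p)}\,\|\Xi_j1_{\{Q\ge j\}}\|_{L^{2p}}\le C.$$

We sum over the intervals and divide by $T$.

3\. Fix a compact set of positive $\nu$-measure. Call a unit interval successful if, during its first half, an immigrant arrives in this set, and the first such immigrant lives for time $\frac12$ and builds up an occupation density of at least $\delta'$ on all of $[0,1]$ in that time. Brownian local time is positive in the interior of the range. So for small $\delta'$, Girsanov's theorem bounds the probability of success from below, uniformly in $\sigma$ and $b$. Different intervals succeed independently, and the claim follows. □

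A point of $\eta_{i\Delta}$ is *isolated* if no other particle of $\eta_{i\Delta}$ lies within distance $2r$ of it. The symbol $\sum_y$ denotes the sum over all points of $\eta_0,\dots,\eta_{(n-1)\Delta}$. We put

$$N(x):=\frac1{2H}\sum_y1_{\{|y-x|\le H\}}.$$

**Proposition 2.6.** *Let $x\in[0,1]$, $\sqrt\Delta\le w\le1$ and $W:=[x-w,x+w]$.*

1. *The number of points $y$ in $W$ is $O_\prec(nw)$. The number of those which are not isolated is $O_\prec(nw\sqrt\Delta)$.*
2. *If $w\le\Delta^{1/5}$, $|F|\le1_W$ and $\int F=0$, then $\sum_yF(y)\prec nw\big(w+\sqrt{w/T}\big)$.*
3. *$N(x)/n-\mu_T(x)\prec\Delta^{1/16}$.*

**Proof.** 1\. By (2.2), the expected number of sampled visits of one piece to $W$ is at most $Cw/\Delta$, from any starting point. By the Markov property, the $p$-th moment is at most $p!\,(Cw/\Delta)^p$. Summing over $O_\prec(T)$ pieces proves the first claim.

For the second claim, we cover $W$ by $O(w/\sqrt\Delta)$ intervals of length $\sqrt\Delta$ and enlarge each by $2r$ on both sides. After the later of their starting times, two extended pieces move independently. The expected number of sampling times at which both lie in one given enlarged interval is at most

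$$1+C\sum_{1\le i\le1/\Delta}\frac{r^2}{i\Delta}\le C\log^3n,$$

from any starting points. By the same moment bound, this number is $O_\prec(1)$. Each unit of time has $O_\prec(1)$ pairs of pieces. The total is $O_\prec(Tw/\sqrt\Delta)=O_\prec(nw\sqrt\Delta)$.

2\. Let $\tau=\sigma(x)\sqrt\Delta$, and let $P^0_t$ be the semigroup of $\sigma(x)$ times a Brownian motion. Put $F_2(y):=\int_{-\infty}^y(y-v)F(v)\,dv$. Then $|F_2'|\le2w1_W$ and $|F_2|\le4w^2$. Let $\phi$ be the Schwartz function with $\hat\phi(u)=(u^2/2)/(e^{u^2/2}-1)$, and set

$$G_2:=2\tau^{-2}\phi_\tau*F_2,\qquad G:=G_2-F.$$

Comparing Fourier multipliers gives $(P^0_\Delta-1)G_2=P_\Delta^0F$. Hence $(P^0_\Delta-1)G=F$.

We have $|G|\le Cw^2/\Delta$. Furthermore $|G_2'|\le Cw/\Delta$ and $|G_2''|\le C/\Delta$, with rapid decay in $|y-x|/w$. The formula

$$(P_\Delta-P_\Delta^0)G_2=\int_0^\Delta P_t\Big(\frac{\sigma^2-\sigma^2(x)}2\,\partial^2+b\,\partial\Big)P^0_{\Delta-t}G_2\,dt$$

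shows that its left side is $O(w)$, with the same decay. By Proposition 2.3.1 and (2.2), $(P_\Delta-P_\Delta^0)F$ is $O_\prec(w)$, and it is negligible for $|y-x|>wn^\gamma$. Part 1 now gives

$$\sum_yF(y)=\sum_y(P_\Delta G-G)(y)+O_\prec(nw^2).$$

Let $Z_y$ be the position, one step later, of the extended path through $y$. The sum $\sum_y(G(Z_y)-G(y))$ telescopes along each particle, so it is $O_\prec(Tw^2/\Delta)=O_\prec(nw^2)$. It differs from $\sum_y(P_\Delta G-G)(y)$ by a martingale.

We may restrict the summands to $|Z_y-y|\le r$, which has a negligible effect w.o.p. The martingale increments are then $O_\prec(w/\sqrt\Delta)$, and negligible for $|y-x|>wn^\gamma$. By part 1 and (1.3), the martingale is $O_\prec(\sqrt{nw}\,w/\sqrt\Delta)=O_\prec(nw\sqrt{w/T})$.

3\. Let $N_w$ be defined like $N(x)$, with $w$ in place of $H$. Part 2 gives $N_w-N_{2w}\prec n\sqrt w$. We double the window from $H$ up to some $w\in[\Delta^{1/4},2\Delta^{1/4})$.

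By Lemma 2.5.1, $2w\Delta N_w$ lies between the occupation times of the windows with radii $w-r$ and $w+r$, up to an error $O_\prec(\Delta T)$ from births and deaths. By Lemma 2.5.2,

$$N_w/n-\mu_T(x)\prec w^{1/4}+r/w+\Delta/w\prec\Delta^{1/16}.$$ □

**Corollary 2.7.** *If $x\in[0,1]$ and $F=O_x(A)$, then $\sum_y|F(y)|\prec AnH$ and*

$$\sum_yF(y)=N(x)\int F+O_\prec(Ane_n).$$

*The same holds if the sum runs over the isolated points only.*

**Proof.** We cut $F$ off at $w=Hn^\gamma$ and subtract the multiple of $1_{[x-H,x+H]}$ with the same integral. Then we apply Proposition 2.6 and (1.1), and let $\gamma$ be small. The points which are not isolated contribute $O_\prec(AnH\sqrt\Delta)=O_\prec(Ane_n)$. □

# Chapter 3. A Local Reconstruction Rule

Matching well-separated particles to nearby points of the next configuration is the idea of [3], [2] and [14]. We apply it point by point. The decision to use a point depends only on the earlier configuration, so this decision does not distort the law of the next step.

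**Definition 3.1 (Matched Pair).** *The list $\mathcal P$ of matched pairs consists of all $(y,z)$ such that, for some $0\le i<n$, $y$ is an isolated point of $\eta_{i\Delta}$, $z$ is a point of $\eta_{(i+1)\Delta}$, and $|z-y|\le r$.* ◊

**Theorem 3.2.** *Let $x\in[0,1]$, and let $\Psi(y,z)$ be a deterministic function which vanishes for $|z-y|>r$. Suppose*

$$|\Psi(y,z)|\le f(z)+O_x(1/H),\tag{3.1}$$

*where $0\le f\prec1/h_0$ and $f$ vanishes outside an interval of length $O(h_0\log n)$ around $x$. Suppose that $m(y):=\int\Psi(y,z)p_\Delta(y,z)\,dz$ is $O_x(A)$, with $A\ge1$. Then*

$$\sum_{\mathcal P}\Psi(y,z)=N(x)\int m+M(\Psi)+O_\prec(Ane_n).$$

*Here $M(\Psi)$ is linear in $\Psi$. It is the terminal value of a martingale with increments $O_\prec(1/h_0)$ and $\langle M(\Psi)\rangle\prec n/h_0$. If $A=1$, then*

$$\langle M(\Psi)\rangle=N(x)\iint\Psi^2p_\Delta\,dy\,dz+O_\prec\Big(\frac{ne_n}{h_0H}\Big).$$

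**Proof.** By (2.2), $\int fp_\Delta\,dz\le C\min(\|f\|_\infty,\|f\|_1/\sqrt\Delta)\prec1/H$. Therefore

$$\int|\Psi|\,p_\Delta\,dz=O_x(1/H),\qquad\int\Psi^2p_\Delta\,dz=O_x\big(1/(h_0H)\big).\tag{3.2}$$

Consider first the pairs whose two points belong to the same particle. Define

$$M(\Psi):=\sum_{y\text{ isolated}}\Big(\Psi(y,Z_y)\,1_{\{\text{the particle survives the step}\}}-e^{-\overline\kappa\Delta}m(y)\Big).$$

The conditional variance of a summand is $e^{-\overline\kappa\Delta}\int\Psi^2p_\Delta\,dz-e^{-2\overline\kappa\Delta}m(y)^2$. Corollary 2.7 and (3.2) give the claims on $\langle M(\Psi)\rangle$. They also show that these pairs contribute $M(\Psi)+N(x)\int m+O_\prec(Ane_n)$.

By Lemma 2.5.1 and isolation, w.o.p. the point $z$ in any other pair belongs to a particle which was born, or immigrated, during the step. Condition on the past at the beginning of the step, when $\ell$ particles are present. During the step, new particles appear at an expected rate of at most $C(1+\ell)$. By (2.2), their intensity measure at the end of the step has mass at most $C(1+\ell)\Delta$ and density at most

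$$C(1+\ell)\int_0^\Delta t^{-1/2}\,dt=2C(1+\ell)\sqrt\Delta.$$

For a given $y$, the conditional mean of $\sum_{z\text{ new}}|\Psi(y,z)|$ is therefore $(1+\ell)\,O_x(\Delta/H)$. These means add up to $O_\prec(n\Delta)$. The contribution of each step is $O_\prec(1/h_0)$. Truncating it at $n^\gamma/h_0$ and using (1.3), we find that the wrong pairs contribute $O_\prec(n\Delta+1/h_0)=O_\prec(ne_n)$. □

# Chapter 4. Exact Minimax Estimation of the Diffusion Coefficient

## 4.1 An Extremal Problem

For $\lambda\in[0,\infty]$ and $f\in L^2$, let

$$J_\lambda(f):=\frac1{2\pi}\int I(u/\lambda)\,|\hat f(u)|^2du,\qquad J^*_\lambda(f):=\frac1{2\pi}\int\frac{|\hat f(u)|^2}{I(u/\lambda)}\,du,$$

with the conventions $I(u/0)=1$ and $I(u/\infty)=\frac12$. We define

$$\Gamma(\lambda):=\inf\big\{J_\lambda(f):\ f\in L^2\text{ is 1-Lipschitz},\ f(0)=1\big\}.\tag{4.1}$$

A *kernel* is a function $K\in C_c^\infty(\mathbb R)$ with $\int K=1$. Let $B(K)$ be the supremum of $\int Kf$ over all 1-Lipschitz $f$ with $f(0)=0$. The second part of the next lemma adapts the optimal recovery argument of [7] to the forms $J_\lambda$.

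**Lemma 4.1**

1. *$\Gamma$ is positive and continuous on $[0,\infty]$, with $\Gamma(0)=\frac23$ and $\Gamma(\infty)=\frac13$. The function $\lambda\Gamma(\lambda)$ is non-decreasing.*
2. *For every $\varepsilon>0$ there is a finite set of kernels which contains, for each $\lambda\in[0,\infty]$, a kernel with*
$$B(K)+\sqrt{\Gamma(\lambda)J_\lambda^*(K)}<1+\varepsilon.\tag{4.2}$$

**Proof.** 1\. Since $I$ is positive and continuous on $[0,\infty]$,

$$\sup_u|I(tu)/I(u)-1|\to0\quad\text{as }t\to1.\tag{4.3}$$

This gives continuity on $(0,\infty)$. Let $f_0(v):=(1-|v|)_+$. Every $f$ in (4.1) satisfies $\int ff_0\ge\int f_0^2=\frac23$. By the Cauchy–Schwarz inequality,

$$\frac4{9J_\lambda^*(f_0)}\le\Gamma(\lambda)\le J_\lambda(f_0).$$

Both bounds are continuous on $[0,\infty]$, and they agree at the endpoints.

By scaling, $\lambda^3\Gamma(\lambda)$ is the infimum of $J_1(f)$ over 1-Lipschitz $f$ with $f(0)=\lambda$. Dividing $f$ by a number $t\ge1$ shows that $\lambda\Gamma(\lambda)$ is non-decreasing.

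2\. Fix $\lambda$ and put $\|K\|:=\sqrt{\Gamma(\lambda)J^*_\lambda(K)}$. The 1-Lipschitz functions vanishing at zero form a convex set which is compact under locally uniform convergence. The expression $\int Kf+\|K\|$ is convex in $K$, and affine and continuous in $f$. These are the hypotheses of the minimax theorem [8]. So for $a:=\inf_K(B(K)+\|K\|)$ there is such an $f$ with

$$\int K\,(a-f)\le\|K\|\quad\text{for every kernel }K.\tag{4.4}$$

Adding large multiples of a test function $K'$ of integral zero to $K$ gives $|\int K'(a-f)|\le\|K'\|$. These test functions are dense in $L^2$. Thus $a-f=f_1+a_1$, where $a_1$ is a constant and $J_\lambda(f_1)\le\Gamma(\lambda)$.

Inserting increasingly spread-out kernels in (4.4) shows $a_1\le0$, so $f_1(0)\ge a$. If $f_1(0)>1$, then $f_1/f_1(0)$ would contradict (4.1). Hence $a\le1$. For a fixed kernel, (4.2) is an open condition on $\lambda$. Compactness of $[0,\infty]$ completes the proof. □

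**Definition 4.2 (Minimax Radius).** *For $s,m>0$, let $\rho(s,m)$ be the unique solution $\rho>0$ of*

$$\rho^3\,\Gamma\Big(\frac\rho{Ls\sqrt\Delta}\Big)=\frac{Ls^2\log n}{6nm},\tag{4.5}$$

*and put $\rho_\Delta(x):=\rho(\sigma(x),\mu_T(x))$.* ◊

With $\lambda=\rho/(Ls\sqrt\Delta)$, equation (4.5) reads

$$\lambda^3\Gamma(\lambda)=\frac{\log n}{6L^2sm\,T\sqrt\Delta}.$$

Lemma 4.1.1 gives existence, uniqueness and the two limiting formulas of the introduction. It also shows that $\rho$ decreases in $m$, and that $\log\rho$ is $\frac12$-Lipschitz in $\log m$ and 1-Lipschitz in $\log s$.

## 4.2 Construction of the Estimator

Averages of squared increments do not suffice on long horizons. If $b=0$ and $\sigma(y)=s+L|y-x|$ near $x$, their conditional means exceed $\sigma^2(x)\Delta$ by a multiple of $\Delta^{3/2}$, whatever the starting point near $x$. We therefore use them only as a pilot. Following Le Cam's device, we round the pilot and correct it by one step with the score.

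**Definition 4.3 (Estimator).** *Let $\tilde\sigma^2(x)$ be the average of $(z-y)^2/\Delta$ over the matched pairs with $|y-x|\le H$. Let $s$ be a point of $(\underline\sigma+H\mathbb Z)\cap[\underline\sigma,\overline\sigma]$ nearest to $\tilde\sigma(x)$, and let $\tau:=s\sqrt\Delta$. For a kernel $K$ and $h>0$, put*

$$K^x_h:=K_h(\cdot-x),\qquad\theta^\tau:=K_h^x+\psi_\tau*K_h^x,$$

$$\hat\sigma_{K,h}(x):=s\Big(1+\frac1{2N(x)}\sum_{\mathcal P}\Lambda_\tau\theta^\tau(y,z)\Big).$$

*If the average is empty, we set $\hat\sigma_{K,h}(x):=\underline\sigma$.* ◊

**Theorem 4.4.** *Fix a kernel $K$ and $\delta>0$. Let $x\in[0,1]$, $h_0/\log n\le h\le h_0\log n$ and $\lambda:=h/(\sigma(x)\sqrt\Delta)$. On the event $\{\mu_T(x)\ge\delta\}$,*

$$\hat\sigma_{K,h}(x)=\int K(u)\,\sigma(x+hu)\,du+\frac{\sigma(x)}{2N(x)}\,M+O_\prec(e_n).$$

*Here $M$ is the terminal value of a martingale with increments $O_\prec(1/h_0)$ and*

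$$\langle M\rangle=\frac{N(x)}h\,J^*_\lambda(K)+O_\prec\Big(\frac{ne_n}{h_0H}\Big).$$

**Proof.** *The pilot.* We apply Theorem 3.2 to the restrictions to $|z-y|\le r$ of

$$\Psi_0:=\frac{1_{\{|y-x|\le H\}}}{2H},\qquad\Psi_1:=\Psi_0\cdot\Big(\frac{(z-y)^2}\Delta-\sigma^2(x)\Big).$$

For $\Psi_0$ we take $A=1/H$. By (1.1) and Proposition 2.6.3, $\sum_{\mathcal P}\Psi_0\ge\delta n/2$ w.o.p. on our event. For $\Psi_1$, Proposition 2.3.1 allows $A=1$, so $\sum_{\mathcal P}\Psi_1\prec nH$. Hence $s-\sigma(x)\prec H$.

The pilot takes only polynomially many values. It therefore suffices to treat deterministic $s$ with $|s-\sigma(x)|\le Hn^\gamma$. The following bounds then lose a factor $n^{C\gamma}$, which we suppress because $\gamma$ is arbitrary.

*The mean.* Let $\Psi^s:=\Lambda_\tau\theta^\tau\,1_{\{|z-y|\le r\}}$. The function $\psi_\tau*K_h^x$ is $O_x(1/H)$. For $|z-y|\le r$, the kernel $q_\tau$ has mass $O_\prec(1)$, height $O_\prec(1/\sqrt\Delta)$ and Gaussian tails. So (3.1) holds with $f=|K_h^x|$.

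By Proposition 2.3.1, (2.4) and (3.2), the conditional mean belonging to $\Psi^s$ is

$$m(y)=\int\varphi_\tau(z-y)\,\Lambda_\tau\theta^\tau\,\Big(\Lambda_\tau\vartheta+\frac{b(x)(z-y)}{s^2}\Big)dz+O_x(H).$$

The bracket has size $O_\prec(H)$ near $x$, so $m=O_x(1)$. After integration in $y$, the drift term vanishes by (2.4). Since $\theta^\tau+\jmath_\tau*\theta^\tau=K_h^x$, equation (2.6) gives

$$\int m=\int K_h^x\,\vartheta+O_\prec(H^2).$$

As $\vartheta=2(\sigma-s)/s$ and $\int K=1$, Theorem 3.2 yields

$$\hat\sigma_{K,h}(x)=\int K_h^x\,\sigma+\frac{s\,M(\Psi^s)}{2N(x)}+O_\prec(e_n).$$

*The martingale.* Put $M:=M(\Psi^{\sigma(x)})$. For $\tau=\sigma(x)\sqrt\Delta$, equation (2.6) and Plancherel's theorem give

$$\iint\varphi_\tau(z-y)(\Lambda_\tau\theta^\tau)^2\,dy\,dz=\frac{J_\lambda^*(K)}h.$$

Replacing $\varphi_\tau$ by $p_\Delta$ on $|z-y|\le r$ costs $O_\prec(H/h_0)$, and the rest of the integral is negligible. Theorem 3.2 now gives the formula for $\langle M\rangle$.

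It remains to replace $s$ by $\sigma(x)$. We have

$$\tau\partial_\tau\theta^\tau(v)=-\tau\int u\,\psi(u)\,(K_h^x)'(v-\tau u)\,du=O_x(1/h_0),$$

and $\tau\partial_\tau q_\tau$ obeys the same bounds as $q_\tau$. Hence $\Psi^s-\Psi^{\sigma(x)}=O_x(H/h_0)$. By Corollary 2.7 and (1.3),

$$M(\Psi^s)-M\prec\sqrt{nH}\,H/h_0\le nH^2.$$

Finally $(s-\sigma(x))M\prec Hnh_0\le nH^2$. By (1.1), both errors are $O_\prec(ne_n)$. □

## 4.3 The Upper Bound and a Central Limit Theorem

**Theorem 4.5.** *Let $\alpha<2$. There is an estimator $\hat\sigma_\Delta$, based on the unlabelled data, such that for all $\delta,\varepsilon>0$*

$$\sup_{\mathcal M}\ \mathbf P\Big(\Omega_\delta\cap\Big\{\sup_{x\in[0,1]}\frac{|\hat\sigma_\Delta(x)-\sigma(x)|}{\rho_\Delta(x)}>1+\varepsilon\Big\}\Big)\longrightarrow0.$$

**Proof.** We first fix $\varepsilon$. For $x\in h_0\mathbb Z\cap[0,1]$, let $h$ be a point of $h_0(1+\varepsilon)^{\mathbb Z}$ nearest to $\rho(s,N(x)/n)/L$. Let $K$ be a kernel from the finite set in Lemma 4.1.2 which satisfies (4.2) at $h/(s\sqrt\Delta)$. We put $\hat\sigma_\Delta(x):=\hat\sigma_{K,h}(x)$. At other points we use the value at a nearest grid point.

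By Lemma 2.5.2 we may assume $\|\mu_T\|_{C^{1/4}}\le\sqrt{\log n}$. On $\Omega_\delta$ we then have $h_0=o(\rho_\Delta(x))$, and $\rho_\Delta$ varies by a factor $1+o(1)$ between neighbouring grid points. So only the grid points matter. At these points, w.o.p., $h$ lies in the range of Theorem 4.4 and $Lh=(1+O(\varepsilon))\rho_\Delta(x)$.

There are $O(n^{1/3}\log n)$ deterministic choices of $(x,h,K)$. For each of them, $\langle M\rangle\in[n,n^2]$ w.o.p. on $\Omega_\delta$. We cover this range by $O(\log n)$ levels $v$ with ratio $1+\varepsilon$. The increments are $O_\prec(n^{1/3})$, so (1.3) gives, for large $n$,

$$\mathbf P\Big(|M|\ge\sqrt{\tfrac23(1+\varepsilon)\,v\log n},\ \langle M\rangle\le v\Big)\le2n^{-(1+\varepsilon/2)/3}.$$

Outside an event of vanishing probability, we thus have $|M|\le(1+\varepsilon)\sqrt{\frac23\langle M\rangle\log n}$ for all choices at once.

By (1.2), the remainder in Theorem 4.4 is $o(h_0)$. Therefore

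$$|\hat\sigma_\Delta(x)-\sigma(x)|\le LhB(K)+(1+2\varepsilon)\sqrt{\frac{\sigma^2(x)\log n}{6n\mu_T(x)h}\,J^*_\lambda(K)}+o(h_0).$$

By (4.5) and (4.3), the fraction under the root equals $\rho_\Delta(x)^2\Gamma(\lambda)$, up to a factor which tends to one with $\varepsilon$. By (4.2) and (4.3), the right side is at most $\rho_\Delta(x)$ times such a factor. Letting $\varepsilon$ decrease to zero sufficiently slowly gives one estimator for all $\varepsilon$ and $\delta$. □

**Theorem 4.6.** *Let $\alpha<2$, let $K$ be a kernel, and let $x\in[0,1]$.*

1. *For every $\delta>0$, on the event $\{\mu_T(x)\ge\delta\}$,*
$$\hat\sigma_{K,h_0}(x)-\sigma(x)=O_P\big((\Delta/T)^{1/3}\big).$$
2. *Consider a fixed model in which $\mu_T(x)$ converges in probability to a positive constant. If $K$ is even and $\sigma$ is differentiable at $x$, then, with $\lambda=h_0/(\sigma(x)\sqrt\Delta)$,*
$$\sqrt{\frac{N(x)h_0}{J_\lambda^*(K)}}\left(\frac{\hat\sigma^2_{K,h_0}(x)}{\sigma^2(x)}-1\right)\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.$$

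**Proof.** In Theorem 4.4, the bias is at most $Lh_0B(K)$, the remainder is $o_P(h_0)$, and $\langle M\rangle=O_P(n/h_0)$. This proves part 1.

In part 2 the bias is $o(h_0)$. After division by a deterministic factor of order $\sqrt{n/h_0}$, the martingale has uniformly vanishing increments, and its predictable variation tends to one in probability. These are the hypotheses of the martingale central limit theorem [13, Corollary 3.1]. The delta method completes the proof. □

In the stationary setting of [2], the condition on $\mu_T(x)$ holds whenever $T\to\infty$, however slowly. Indeed, the ergodic theorem and Lemma 2.5.2 show that $\mu_T$ converges uniformly on $[0,1]$, in probability, to the normalised invariant occupation density, which is positive there. The norming in part 2 has exact order $(T/\Delta)^{1/3}$.

## 4.4 The Lower Bound

We use a cube of sign perturbations, as in [18]. Here the likelihood does not factorise over the signs. The following truncated second moment argument replaces independence.

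**Lemma 4.7.** *Fix $0<\varepsilon<1$. For $j=1,\dots,Q$, let $(\xi_{ij})_{i\ge1}$ be martingale differences for a common filtration $(\mathcal F_i)$, of which almost surely only finitely many are non-zero. Suppose $|\xi_{ij}|\le a$, $Q\to\infty$ and $a\log Q\to0$. Put*

$$V_{jk}:=\sum_i\big|\mathbf E(\xi_{ij}\xi_{ik}\mid\mathcal F_{i-1})\big|.$$

*Let $\mathcal A$ be the event that $V_{jj}\le8(1-\varepsilon)\log Q$ for all $j$ and $V_{jk}\le a$ for all $j\ne k$. Then*

$$\mathbf P\Big(\mathcal A\cap\Big\{\sum_j\prod_i(1+\xi_{ij})\le Q^{\varepsilon/4}\Big\}\Big)\longrightarrow0.$$

**Proof.** We stop all sequences just before one of the predictable bounds would be exceeded. So we may assume that $\mathcal A$ is certain.

Let $Z_j:=\prod_i(1+\xi_{ij}/2)$. By Taylor's formula, for $\frac12\le p\le2$ the running version of

$$Z_j^p\exp\big(-p(p-1)V_{jj}/8-CaV_{jj}\big)\tag{4.6}$$

is a supermartingale. Note that $aV_{jj}\to0$.

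Let $\bar Z_j$ be the product stopped when it first exceeds $Q^{1-\varepsilon/2}$. Then

$$\mathbf E\bar Z_j=1,\qquad\mathbf E\bar Z_j^2\le2Q^{1-\varepsilon/2},\qquad\mathbf E\bar Z_j\bar Z_k\le e^{a/4}\quad(j\ne k).$$

Hence $Q^{-1}\sum_j\bar Z_j\to1$ in $L^2$.

Put $\gamma:=\varepsilon/4$ and $\mathcal G:=\{j:Z_j\ge e^{V_{jj}/8}Q^{-\varepsilon/2}\}$. Using (4.6) with $p=1\pm\gamma$, we obtain

$$\mathbf E(\bar Z_j;\text{ stopped})\le Q^{-\gamma(1-\varepsilon/2)}\,\mathbf E\bar Z_j^{1+\gamma}\le2Q^{-\varepsilon^2/16},$$

$$\mathbf E(Z_j;\ j\notin\mathcal G)\le Q^{-\gamma\varepsilon/2}\,\mathbf E\big(Z_j^{1-\gamma}e^{\gamma V_{jj}/8}\big)\le2Q^{-\varepsilon^2/16}.$$

So $\sum_{j\in\mathcal G}Z_j\ge Q/2$ with probability tending to one.

By (1.3), with probability tending to one, $\sum_i\xi_{ij}^2\le V_{jj}+1$ for all $j$. For $j\in\mathcal G$ we then have

$$\prod_i(1+\xi_{ij})\ge Z_j^2\exp\Big(-\big(\tfrac14+Ca\big)\sum_i\xi_{ij}^2\Big)\ge\tfrac12Z_j^2e^{-V_{jj}/4}\ge\tfrac12Z_j\,Q^{-1+\varepsilon/2}.$$

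Summing over $\mathcal G$ proves the lemma. □

**Theorem 4.8.** *Let $\alpha<2$. Fix the drift, the branching and immigration mechanisms and the initial law, such that Assumption 1.3 holds for all $\sigma\in\Sigma$. Then, for all $\delta>0$ and $0<\varepsilon<1$,*

$$\sup_{\hat\sigma}\ \inf_{\sigma\in\Sigma}\ \mathbf P_\sigma\Big(\Omega_\delta\cap\Big\{\sup_{x\in[0,1]}\frac{|\hat\sigma(x)-\sigma(x)|}{\rho_\Delta(x)}\le1-\varepsilon\Big\}\Big)\longrightarrow0,$$

*where $\hat\sigma$ runs over all estimators based on the labelled data. This remains true if $x$ is restricted to any fixed subinterval and $\sigma$ to any fixed uniform neighbourhood of a given $\sigma_0\in\Sigma$.*

**Proof.** *The alternatives.* We compose $\sigma_0$ with a 1-Lipschitz map which is close to the identity and constant on a short interval, and we move the result slightly towards $(\underline\sigma+\overline\sigma)/2$. This gives $\sigma_1\in\Sigma$, close to $\sigma_0$, which equals some $s\in(\underline\sigma,\overline\sigma)$ on an open interval $U_0$ inside the prescribed subinterval.

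Let $\varepsilon_0>0$. By Lemma 2.5.2, there are a compact interval $U\subset U_0$ and finitely many levels $m>0$ such that the events

$$\Omega(m):=\{(1-\varepsilon)m\le\mu_T\le m\text{ on }U\}$$

cover $\Omega_\delta$ up to probability $\varepsilon_0$, for every $\sigma\in\Sigma$. We assign disjoint compact subintervals $U_m\subset U$ to these levels.

For a level $m$, put $h:=\rho(s,m)/L$ and $\lambda:=h/(s\sqrt\Delta)$. Passing to a subsequence, we may assume $\lambda\to\lambda_m\in[0,\infty]$ for every level. There is a compactly supported 1-Lipschitz function $f$ with

$$f(0)\ge1-\varepsilon/4,\qquad J_{\lambda_m}(f)\le(1-\varepsilon/8)\,\Gamma(\lambda_m).$$

To obtain it, take a near-minimiser in (4.1), replace it by $\operatorname{sgn}(f)(|f|-t)_+$ with small $t>0$, and multiply by $1-\varepsilon/5$.

In $U_m$ we choose points $x_j$, $j\in\mathcal B_m$, with spacing $h_0n^{\varepsilon/100}$. Their number is $Q\asymp n^{1/3-\varepsilon/100}$. Using all levels at once, we define

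$$\varrho_j:=Lh\,f\Big(\frac{\cdot-x_j}h\Big),\qquad\sigma_\omega:=\sigma_1+\sum_j\omega_j\varrho_j,\qquad\omega_j\in\{-1,1\}.$$

For large $n$ the supports are disjoint and $\sigma_\omega\in\Sigma$. Let $\omega^j$ be $\omega$ with its $j$-th sign reversed, and let $\mathcal L_j:=d\mathbf P_{\omega^j}/d\mathbf P_\omega$ for the labelled data.

*The likelihood ratios.* We cut the life of every particle at the sampling times into *moves*, and reveal the moves in order of their starting times. For each move we reveal first its starting point $y$ and duration $t\le\Delta$, then its endpoint $z$, and then any offspring. By Remark 1.4.2, only the conditional law of $z$ depends on $\sigma$. So $\mathcal L_j$ is the product, over all moves, of the ratios $p_t^{\sigma_{\omega^j}}(y,z)/p_t^{\sigma_\omega}(y,z)$.

For the $i$-th move, we subtract one from this ratio, multiply by $1_{\{|z-y|\le\sqrt t\log n\}}$, and subtract the conditional mean under $\mathbf P_\omega$. Call the result $\xi_{ij}$. By (2.2), the subtracted means are negligible, and w.o.p. no move is truncated. By Proposition 2.3.2, $\xi_{ij}\prec h_0$. Hence $\mathcal L_j=(1+o(1))\prod_i(1+\xi_{ij})$ w.o.p.

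We now check the conditions of Lemma 4.7 for $j,k\in\mathcal B_m$. There are $O_\prec(T)$ moves with $t<\Delta$. They contribute $O_\prec(Th_0^2)=O_\prec(\Delta/h_0)$ to each $V_{jk}$, which is polynomially small by (1.2).

For a move with $t=\Delta$, put $\tau=s\sqrt\Delta$. The variable $\xi_{ij}$ is negligible unless $y$ lies within $\sqrt\Delta\log^2n$ of the support of $\varrho_j$ and $|z-y|\le r$. In that case

$$\xi_{ij}=-\omega_j\Lambda_\tau(4\varrho_j/s)(y,z)+O_\prec(h_0H),$$

and, since $H^2\le h_0$,

$$|\xi_{ij}|\prec h_0\,1_{\{z\in\operatorname{supp}\varrho_j\}}+h_0^2/H.\tag{4.7}$$

The conditional probability that $z\in\operatorname{supp}\varrho_j$ is $O_\prec(h_0/H)$. Up to negligible terms, the conditional variance of $\xi_{ij}$ is therefore

$$\int\varphi_\tau(z-y)\big(\Lambda_\tau(4\varrho_j/s)\big)^2dz+O_{x_j}(h_0^3),$$

and the first term is $O_{x_j}(h_0^3/H)$. Moves of full length start at observed points. By Corollary 2.7, (2.6), Proposition 2.6.3 and (4.5), w.o.p. on $\Omega(m)$,

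$$V_{jj}\le N(x_j)\frac{16L^2h^3}{s^2}J_\lambda(f)+o(1)\le\frac83\Big(1-\frac\varepsilon8+o(1)\Big)\log n\le8\Big(1-\frac\varepsilon{20}\Big)\log Q.$$

For $j\ne k$, the moves of full length contribute a negligible amount to $V_{jk}$ unless $h_0n^{\varepsilon/100}\le3\sqrt\Delta\log^2n$. In that case, (4.7) and the disjointness of the supports bound their contribution by

$$O_\prec\big(nH\cdot h_0^4/H^2\big)=O_\prec(h_0/H)=O_\prec(n^{-\varepsilon/100}).$$

Lemma 4.7 applies with $\varepsilon/20$ in place of $\varepsilon$, and with $a$ a small negative power of $n$. Uniformly in $\omega$, it gives

$$\mathbf P_\omega\Big(\Omega(m)\cap\Big\{\sum_{j\in\mathcal B_m}\mathcal L_j\le\tfrac12Q^{\varepsilon/80}\Big\}\Big)\longrightarrow0.\tag{4.8}$$

*Conclusion.* On $\Omega(m)$ we have $\rho_\Delta(x_j)\le(1+o(1))(1-\varepsilon)^{-1/2}Lh$. If the normalised error of $\hat\sigma$ is at most $1-\varepsilon$, then $|\hat\sigma(x_j)-\sigma_\omega(x_j)|<\varrho_j(x_j)$. So the event

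$$\mathcal S_\omega:=\{\operatorname{sgn}(\hat\sigma(x_j)-s)=\omega_j\text{ for all }j\in\mathcal B_m\}$$

occurs.

For fixed data, the map $(\omega,j)\mapsto\omega^j$ is injective on the pairs for which $\mathcal S_\omega$ occurs and $j\in\mathcal B_m$. Averaging uniformly over $\omega$, we obtain

$$\operatorname{ave}_\omega\mathbf E_\omega\Big(1_{\mathcal S_\omega}\sum_{j\in\mathcal B_m}\mathcal L_j\Big)=\operatorname{ave}_\omega\sum_{j\in\mathcal B_m}\mathbf P_{\omega^j}(\mathcal S_\omega)\le1.$$

Markov's inequality and (4.8) give $\operatorname{ave}_\omega\mathbf P_\omega(\Omega(m)\cap\mathcal S_\omega)\to0$, uniformly in $\hat\sigma$. We sum over the finitely many levels and let $\varepsilon_0\to0$. □

**Remark 4.9**

1. For small $\delta$, Lemma 2.5.3 bounds $\mathbf P_\sigma(\Omega_\delta)$ from below, uniformly in $\sigma$. In the setting of Theorem 4.8, both Theorem 4.5 and Theorem 4.8 therefore hold conditionally on $\Omega_\delta$. If $T\to\infty$, this event can be omitted.

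2. The radius is estimable. Let $\hat\rho(x):=\rho(s,N(x)/n)$, evaluated at a nearest grid point. The proof of Theorem 4.5 shows that $\hat\rho/\rho_\Delta\to1$ uniformly on $[0,1]$, in probability on $\Omega_\delta$. So the probability that $\Omega_\delta$ occurs and the band $\hat\sigma_\Delta\pm(1+\varepsilon)\hat\rho$ misses $\sigma$ tends to zero, uniformly over $\mathcal M$. ◊

## 4.5 Longer Horizons

Small displacements at branching events can imitate a change of $\sigma$. The idea of hiding volatility in small jumps is known for semimartingales, see Jacod and Reiß [17].

**Theorem 4.10.** *Let $\alpha$ be arbitrary and $\varepsilon>0$. There are two sequences of models, satisfying Assumptions 1.1–1.3 with suitable $C_p$, whose diffusion coefficients are constants differing by a fixed multiple of $\Delta^{1+\varepsilon}$, and for which the total variation distance between the laws of the unlabelled data tends to zero.*

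**Proof.** Fix an integer $k\ge2$ with $\varepsilon(k+1)>1+\alpha$. By linear independence of the monomials, there are laws $\pi_0,\pi_1$ on $[0,1]$ with equal moments of orders $2,\dots,k$ and different means $m_0\ne m_1$.

Both models start without particles and have $b=0$, $\nu=\mathcal N(0,1)$, $\kappa=\overline\kappa$ and the same $c$. A dying particle has no child or one child, each with probability $\frac12$. In model $i$, the displacement of the child is centred normal with variance $\Delta^{1+\varepsilon}Y$, where $Y\sim\pi_i$. For a fixed $s\in(\underline\sigma,\overline\sigma)$, we put

$$\sigma_i^2:=s^2-\tfrac12\overline\kappa\,m_i\,\Delta^{1+\varepsilon}.$$

The population size is Poisson with bounded mean.

We reveal the immigration and extinction times of all lines of descent, and the line to which each observed point belongs. These times have the same law in both models. Given them, the first observed position of each line and its later increments are independent centred normal variables with random variances $v_0+S$. Here $v_0=s^2\Delta$ for an increment, and $v_0=1+s^2t$ for a first position observed at age $t\le\Delta$.

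The variable $S$ is $\Delta^{1+\varepsilon}$ times a centred compound Poisson variable with jump law $\pi_i$. Its first $k$ cumulants, and hence its first $k$ moments, agree in the two models. Moreover $v_0+S\ge v_0/2$ for small $\Delta$.

The $(k+1)$-th derivative of $v\mapsto\varphi_{\sqrt v}$ has $L^1$-norm at most $Cv^{-k-1}$. By Taylor's formula, each observed point contributes at most $C\Delta^{\varepsilon(k+1)}$ to the total variation distance. The expected number of observed points is $O(n)=O(\Delta^{-1-\alpha})$, which proves the claim. □

**Remark 4.11.** Let $T\asymp\Delta^{-\alpha}$ with $\alpha>2$. In the models above, $\mathbf P(\Omega_\delta)\to1$ for small $\delta$, and $\rho_\Delta=o(\Delta^{1+\varepsilon})$ on $\Omega_\delta$ for small $\varepsilon$. So Theorem 4.5 fails for these horizons. On the other hand, Theorem 4.4 with $h=h_0$ gives the uniform error $O_\prec(\Delta)$ on $\Omega_\delta$. The best possible order is then $\Delta^{1+o(1)}$.

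The obstruction uses offspring laws which concentrate as $\Delta\to0$. We make no claim about $\alpha\ge2$ in the smaller model with uniformly bounded offspring densities. ◊
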